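# A Zero–One Law for Densities in Riemannian Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Neural Optimal Transport (RNOT) generates samples on a compact manifold through the $c$-transform of a neural network composed with a fixed feature map. Any injective feature map suffices to approximate optimal transport maps, but it has not been determined when the generated *density* approaches the target. In this paper, we settle this question for piecewise-linear activations. Over networks of unlimited size, the worst-case total variation error is either zero or one. It is zero exactly when the feature map is almost everywhere free in the sense of Nash and Gromov, which in dimension $p$ requires $p(p+3)/2$ features. We also characterize the attainable targets, with no regularity assumption on the densities. On analytic manifolds of dimension at least two, $p(p+3)/2$ random landmarks are necessary and sufficient. For smooth free features and $C^r$ potentials, we show that the worst-case number of weights needed for total variation error $\varepsilon$ is $\varepsilon^{-p/(2(r-2))+o(1)}$.

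## 1. Introduction

Generative models based on optimal transport (OT) move a reference measure onto the data along the gradient of a learned potential. On a compact Riemannian manifold, that potential must be $c$-concave (McCann, 2001). The RNOT framework of Micheli et al. (2026a) meets this constraint by composing a network with a feature map $\varphi:\mathcal M\to\mathbb R^n$ and taking a $c$-transform. Its authors prove that every continuous injective $\varphi$ yields a universal class of transport maps. For piecewise-linear activations, they obtain approximation rates with a Whitney embedding into $\mathbb R^{2p}$.

These guarantees concern where individual points are sent. The experiments of that paper score the generated density, through the Kullback–Leibler (KL) divergence and the effective sample size. A density depends on second derivatives of the potential, and uniform approximation does not control them. This raises the question we study: *which densities can RNOT generate, and how many features does it need?*

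The answer depends on the geometry of the features. A piecewise-linear network has no curvature between its kinks, and the $c$-transform turns each kink into a gap or a singular concentration of mass. The generated density must therefore come from the second derivatives of $\varphi$.

**The main contribution of this paper** is an exact account of this mechanism. A target is attainable in total variation if and only if, at almost every one of its points, the gradient and Hessian of its potential are those of a linear combination of features (Theorem 4.1). The worst-case error obeys a zero–one law (Corollary 4.2), and for $p\ge2$ it equals one for every embedding into $\mathbb R^{2p}$. We extend the law to the KL divergence, find the exact number of random landmarks required, and determine the optimal exponent for the number of weights.

## 2. Background

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of dimension $p$, with distance $d$ and cost $c=\frac12d^2$. "Almost everywhere" (a.e.) refers to volume unless a measure is named. We write $\rho_\lambda$ for the density of the absolutely continuous part of a measure $\lambda$. The source $\mu$ and all targets $\nu$ are absolutely continuous probability measures. For any probability measure $\lambda$,
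$$\mathrm{TV}(\lambda,\nu)=\sup_A|\lambda(A)-\nu(A)|=1-\int\min(\rho_\lambda,\rho_\nu).$$

### 2.1 Background on Riemannian Neural Optimal Transport

For $\psi\in C(\mathcal M)$, set
$$\psi^c(x)=\min_y\{c(x,y)-\psi(y)\},\qquad T_\psi(x)\in\operatorname*{arg\,min}_y\{c(x,y)-\psi(y)\}.$$
The minimizer is unique for a.e. $x$. Functions of the form $\psi^c$ are called $c$-concave. By McCann's theorem, each target $\nu$ has a $c$-concave *prepotential* $\psi_\star$ with $(T_{\psi_\star})_\#\mu=\nu$, and $T_{\psi_\star}$ is the unique OT map.

A *network* $f:\mathbb R^n\to\mathbb R$ is a feedforward network whose activation is continuous, non-affine and piecewise linear with finitely many pieces. Skip connections are allowed, and $W$ counts weights and biases.

**Assumption 2.1 (Admissible Features).** The map $\varphi:\mathcal M\to\mathbb R^n$ is continuous and injective, and it is $C^2$ on an open set $U$ of full volume.

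This assumption is in force throughout. It covers smooth embeddings and injective landmark maps $\varphi=(d(\cdot,\ell_j))_{j\le n}$. We write $\psi_f=f\circ\varphi$, $\nu_f=(T_{\psi_f})_\#\mu$ and $\rho_f=\rho_{\nu_f}$. Our object is the error left by networks of arbitrary width and depth:
$$\mathcal E_\varphi(\nu):=\inf_f\mathrm{TV}(\nu_f,\nu).$$

### 2.2 Background on Free Maps

If $u$ has a second-order Taylor expansion at $y$, its *jet* is $Ju(y)=(\nabla u(y),\nabla^2u(y))$. Every $c$-concave function has a jet a.e. The jets at $y$ form a vector space of dimension
$$N_p:=p(p+3)/2.$$

**Definition 2.2 (Free Features).** For $y\in U$, let $V(y)=\operatorname{span}\{J\varphi_1(y),\dots,J\varphi_n(y)\}$. The map $\varphi$ is *free* at $y$ if $\dim V(y)=N_p$.

Equivalently, the vectors $\partial_i\varphi(y)$ and $\partial_{ij}\varphi(y)$, $i\le j$, are linearly independent in a chart. The notion comes from the isometric embedding problem (Nash, 1956; Gromov, 1986).

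## 3. Why Injective Features Do Not Suffice

Where $\varphi$ is not free, all features satisfy a common linear differential relation, and every affine piece of every network inherits it. The relation limits how strongly mass can be compressed in one direction. A target concentrated on a thin slab is then almost entirely missed.

**Theorem 3.1 (Density Barrier for Non-Free Features).** *Suppose that $\varphi$ fails to be free on a set of positive volume. Then*
$$\sup_\nu\mathcal E_\varphi(\nu)=1,$$
*even when $\nu$ ranges only over smooth positive densities. This holds whether or not $\varphi$ is injective.*

The proof is in Appendix C.1. The hypothesis is automatic when $n<N_p$. Since $2p<N_p$ for $p\ge2$, it applies to the feature map behind the rates of Micheli et al. (2026a, Section 5). Their transport maps converge, yet the generated measures can remain nearly singular with respect to the target.

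## 4. Free Features Recover Every Density

**The Attainable Targets.** Our next result shows that the span of the feature jets is the only obstruction.

**Theorem 4.1 (Jet Criterion).** *Let $\psi_\star$ be any prepotential of $\nu$. Then*
$$\mathcal E_\varphi(\nu)=0\quad\Longleftrightarrow\quad J\psi_\star(y)\in V(y)\ \text{ for $\nu$-a.e. }y.$$

The proof, in Appendix C.2, needs no curvature condition and no bounds on the densities. Together with Theorem 3.1, it gives the following dichotomy.

**Corollary 4.2 (Zero–One Law).** *For every source $\mu$,*
$$\sup_\nu\mathcal E_\varphi(\nu)=\begin{cases}0&\text{if $\varphi$ is free a.e.},\\ 1&\text{otherwise.}\end{cases}$$

The divergence $\mathrm{KL}(\nu_f\|\nu)$ is infinite as soon as any mass collapses onto a kink. Free features allow such collapse to be avoided entirely.

**Theorem 4.3 (Universality in KL).** *Let $\rho_\mu$ be bounded. If $\varphi$ is free a.e., then $\inf_f\mathrm{KL}(\nu_f\|\nu)=0$ for every target with a continuous positive density. Otherwise this infimum is unbounded over such targets.*

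The proof is in Appendix C.3.

**Coordinate Features.** For the standard embeddings of tori and spheres, the criterion can be solved explicitly.

**Corollary 4.4 (Tori and Spheres).** *Let $\mu$ be uniform, let $\rho_\nu$ be smooth and positive, and let $p\ge2$.*

1. *On $\mathbb T^p$ with $\varphi=(\cos y_i,\sin y_i)_{i\le p}$, we have $\mathcal E_\varphi(\nu)=0$ if and only if $\nu$ is a product measure.*
2. *On $\mathbb S^p$ with the inclusion $\varphi:\mathbb S^p\to\mathbb R^{p+1}$, we have $\mathcal E_\varphi(\nu)=0$ if and only if $\nu=\nu_f$ for a linear function $f$.*

The proof is in Appendix C.4. On the sphere, hidden layers add no smooth positive density to the $(p+1)$-parameter family produced by a linear readout.

**Landmark Features.** The implementation of RNOT uses distances to landmarks. These meet the lower bound $N_p$ exactly.

**Theorem 4.5 (Exact Number of Landmarks).** *Let $p\ge2$ and $\varphi=(d(\cdot,\ell_j))_{j\le n}$.*

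1. *Let $\mathcal M$ and its metric be real-analytic, and draw the landmarks independently and uniformly. If $n\ge N_p$, then almost surely $\varphi$ is injective and free a.e., so $\sup_\nu\mathcal E_\varphi(\nu)=0$. If $n<N_p$, the supremum is $1$ for every choice of landmarks.*
2. *On any smooth $\mathcal M$, every sufficiently dense landmark set satisfies Assumption 5.1 below, and in particular is free a.e.*

The proof is in Appendix C.5. For example, the threshold on $\mathbb S^2$ and $\mathbb T^2$ is five landmarks. A budget of 128 random landmarks, as in the synthetic protocol of Micheli et al. (2026a), is sufficient for $2\le p\le14$ and insufficient for $p\ge15$.

## 5. Free Features Attain the Optimal Complexity

We now count the weights needed to reach a prescribed total variation error.

**Assumption 5.1 (Locally Smooth Free Features).** Every point has a neighborhood on which some $N_p$ components of $\varphi$ are smooth and form a free map.

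**Theorem 5.2 (Sharp Exponent in Total Variation).** *Let $r\ge3$ be an integer.*

1. *Let Assumption 5.1 hold. Suppose that $\rho_\mu$ is Lipschitz, $\inf\rho_\nu>0$ and $\psi_\star\in C^{r-1,1}(\mathcal M)$. For every $\eta>0$, there are networks with $\mathrm{TV}(\nu_f,\nu)\le\varepsilon$ and*
$$W=\mathcal O\big(\varepsilon^{-\frac{p}{2(r-2)}-\eta}\big).$$
2. *Let $\mu$ be uniform and let $\varphi$ be any admissible feature map. There is $C>0$ such that, for each small $\varepsilon$, some smooth target with $\rho_\nu\ge1/C$ and $\|\psi_\star\|_{C^r}\le C$ requires*
$$W\ge C^{-1}\varepsilon^{-\frac{p}{2(r-2)}}$$
*to reach $\mathrm{TV}(\nu_f,\nu)\le\varepsilon$.*

The proof is in Appendix C.6. Under Assumption 5.1, the upper bound holds uniformly over the targets used in the lower bound.

Micheli et al. (2026a) assume smoothness $r=kp+1$ and approximate the potential with exponent $4p/(3(kp+1))$. Under the hypotheses of part 1, our exponent is $p/(2(kp-1))+\eta$. It is at most $1+\eta$ for $p\ge2$. When $kp\ge3$ and $\eta$ is small, it is below theirs, although it controls the density itself.

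## 6. Discussion and Limitations

With piecewise-linear activations, RNOT needs a number of features linear in $p$ to approximate maps, and quadratic in $p$ to approximate densities. No amount of width or depth makes up the difference. In practice, a feature map can be tested through the rank of its $N_p\times n$ matrix of first and second derivatives at sampled points.

A smooth activation is another remedy. Networks with a smooth non-polynomial activation are dense in $C^2$ on compact sets (Pinkus, 1999, Theorem 4.1). By Lemma A.3, they attain every smooth positive target in the two settings of Corollary 4.4, with the same features.

Our results concern features chosen before the target, exact evaluation of the $c$-transform, and weights of unrestricted size and precision. The constants in Theorem 5.2 depend on the manifold, and the exact landmark count is proved only for analytic metrics. We do not study training, and the worst-case statements imply nothing about a particular published experiment.

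## A. Review on Transport Jacobians and Networks

Write $\bar\psi=\psi^{cc}$ and $S_u(y)=\exp_y(-\nabla u(y))$. If $u$ has a jet at $y$, let $\mathcal Du(y)=|\det dS_{\tilde u}(y)|$, where $\tilde u$ is any smooth function with that jet. This is a locally Lipschitz function of $(y,Ju(y))$. For bounded gradients,
$$\mathcal Du\le C(1+|\nabla^2u|)^p.\tag{1}$$
The following facts are from McCann (2001) and Cordero-Erausquin et al. (2001, Sections 3–4).

- **(T1)** We have $\bar\psi\ge\psi$ and $\bar\psi^c=\psi^c$. The contact set $\{\bar\psi=\psi\}$ consists of the minimizers of $c(x,\cdot)-\psi$ as $x$ varies. If $y$ locally minimizes $c(x,\cdot)-u$ and $u$ is differentiable at $y$, then $x=S_u(y)$.
- **(T2)** The $c$-concave functions are uniformly Lipschitz and uniformly semiconcave. Thus, on a compact coordinate cube, $K|y|^2/2-\psi$ is convex for a constant $K$ independent of $\psi$. In particular, $\int|\nabla^2\psi|\le C$.
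- **(T3)** If $\psi$ is $c$-concave and has a jet at $y$, then $x=S_\psi(y)$ is outside the cut locus of $y$, and $\nabla\psi(y)=-\log_yx$. Moreover,
$$H_\psi(y):=\nabla^2_{yy}c(x,y)-\nabla^2\psi(y)\ge0,\qquad\mathcal D\psi(y)=\kappa(x,y)\det H_\psi(y),$$
where $\kappa$ is the Jacobian of $\exp_y$, which is smooth and positive off the cut locus.
- **(T4)** If $\psi$ is $c$-concave and $S_\psi$ pushes $\lambda$ to $\lambda'$, both absolutely continuous, then $\rho_\lambda=(\rho_{\lambda'}\circ S_\psi)\,\mathcal D\psi$ holds $\lambda$-a.e.

On compact sets, our activations reproduce any ReLU network at a constant factor in size (Yarotsky, 2017, Proposition 1). We may therefore form affine combinations, maxima and minima of networks. Since $\varphi$ is injective, the functions $\psi_f$ are dense in $C(\mathcal M)$. Taking a positive part then gives, for disjoint compact $A,A'\subset\mathcal M$, a *cutoff network* $b\ge0$ with $\psi_b=0$ on $A$ and $\psi_b\ge1$ on $A'$.

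**Lemma A.1 (Generated Density).** *Let $\psi\in C(\mathcal M)$ and $\lambda=(T_\psi)_\#\mu$, with absolutely continuous part $\lambda^{ac}$.*

1. *We have $(S_{\bar\psi})_\#\lambda^{ac}\le\mu$. Almost everywhere on $\{\rho_\lambda>0\}$, we have $\bar\psi=\psi$ and $\rho_\lambda=(\rho_\mu\circ S_{\bar\psi})\mathcal D\bar\psi$.*
2. *If $u$ has a jet a.e., then $Ju=J\bar\psi$ a.e. on $\{u=\bar\psi\}$. In particular, $J\bar\psi_f\in V$ a.e. on $\{\rho_f>0\}$.*
3. *Suppose that $\psi$ is $C^2$ on an open set $G$, and that each $y\in G$ is the unique minimizer of $c(S_\psi(y),\cdot)-\psi$. Then $S_\psi$ is injective on $G$, and $\rho_\lambda\ge(\rho_\mu\circ S_\psi)\mathcal D\psi$ a.e. on $G$.*

*Proof.* For part 1, choose a set $A$ of full volume with $\lambda|_A=\lambda^{ac}$, and restrict $\mu$ to $T_\psi^{-1}(A)$ to obtain $\mu'$. By (T1), $S_{\bar\psi}\circ T_\psi$ is the identity $\mu'$-a.e. Hence $(S_{\bar\psi})_\#\lambda^{ac}=\mu'$, and (T4) applies.

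For part 2, the Taylor polynomial of $u-\bar\psi$ vanishes at every density point of $\{u=\bar\psi\}$ where it exists. Apply this to $u=L\circ\varphi$ for each of the finitely many affine pieces $L$ of $f$.

For part 3, we have $T_\psi\circ S_\psi=\mathrm{id}$ on $G$. Thus $\lambda(B)\ge\mu(S_\psi(B))$ for Borel $B\subset G$, and the area formula concludes. ∎

**Lemma A.2 (Composition).** *Let $R_k\to R$ in $\lambda$-measure, for a finite measure $\lambda$. Suppose that a finite measure $m$ satisfies $\lambda(R^{-1}B)\le m(B)$ and $\limsup_k\lambda(R_k^{-1}B)\le m(B)$ for all Borel $B\subset\mathcal M$. Then $\rho_\mu\circ R_k\to\rho_\mu\circ R$ in $\lambda$-measure.*

*Proof.* The claim is clear for continuous functions. By Lusin's theorem, $\rho_\mu$ equals a continuous function outside a set of arbitrarily small $m$-measure. ∎

**Lemma A.3 (Nondegenerate Prepotentials).** *Let $\psi\in C^2$ be $c$-concave with $H_\psi>0$ everywhere. There are $\gamma,r_0>0$ with the following property. If $\|u-\psi\|_{C^2}\le\gamma$ and $d(x,S_\psi(y))\le\gamma$, then $c(x,\cdot)-u$ has Hessian at least $\gamma I$ on $B(y,r_0)$, and outside this ball it exceeds its value at $y$ by at least $\gamma$.*

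*Consequently, every $u$ close enough to $\psi$ in $C^2$ is $c$-concave, and $(T_u)_\#\mu$ has density $(\rho_\mu\circ S_u)\mathcal Du$.*

*Proof.* By (T3), $S_\psi$ is a local diffeomorphism, hence a covering map. Its fiber over $x$ is the set of minimizers for $x$, which is a singleton for a.e. $x$. So all fibers are singletons. Choose $r_0$ using continuity of the Hessian, and then $\gamma$ using compactness and uniqueness of the minimizers.

Taking $x=S_u(y)$ shows that each $y$ is the unique minimizer of $c(S_u(y),\cdot)-u$. Thus $u=\bar u$, and $S_u$ is a diffeomorphism with inverse $T_u$. ∎

## B. Related Work

**Neural transport on manifolds.** RNOT builds on the potential-based models of Cohen et al. (2021) and Rezende and Racanière (2021). Later work treats entropic transport (Micheli et al., 2026b; Aramayo-Carrasco et al., 2026). Micheli et al. (2026b) recover the entropic coupling in total variation from injective features alone. Their model is a Gibbs reweighting of $\mu\otimes\nu$, so it involves no Jacobian and uses $\nu$ as its reference measure.

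**Weak and strong universality.** Lu and Lu (2020) and Huang et al. (2021) prove universality of Euclidean gradient maps in weak topologies. Zech and Marzouk (2022) control densities using ReLU networks, but they parameterize a triangular map rather than a potential. Draxler et al. (2024) show that a constant Jacobian obstructs universality. It is well known that a ReLU network has zero Hessian a.e. We know of no earlier result that connects density approximation to free maps.

**Second-order stability.** De Philippis and Figalli (2013) deduce strong convergence of Hessians from $L^1$ convergence of densities, for Euclidean convex targets and densities bounded above and below. The necessity part of Theorem 4.1 follows their principle, and Lemma A.2 is a variant of their Lemma 4.1. Their hypotheses fail for RNOT measures, which can have gaps and singular parts, so we give a separate argument.

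**Borrowed tools.** The regularization in Appendix C.3 is in the spirit of Lasry and Lions (1986). The injectivity argument in Appendix C.5 is the standard dimension count, as in Sontag (2002). Appendix C.6 uses bit extraction (Bartlett et al., 1998), the rates of Yarotsky and Zhevnerchuk (2020), and the counting method of Goldberg and Jerrum (1995) and Yarotsky (2017).

## C. Proofs

In a chart, $D$ denotes coordinate differentiation and $A:B=\operatorname{tr}(AB)$.

### C.1 Proof of Theorem 3.1

**Step 1: A relation of second order.** We claim that at a.e. non-free point there is a relation
$$Z:D^2\varphi_j+b\cdot D\varphi_j=0\quad(j\le n)\tag{2}$$
with $Z$ symmetric and nonzero. This is immediate where $D\varphi$ has rank $p$.

Elsewhere, choose a maximal independent family $(\partial_i\varphi)_{i\in I}$ and an index $k\notin I$. On the open set where this family is independent, let $e=\partial_k\varphi-\sum_{i\in I}\lambda_i\partial_i\varphi$ be the component of $\partial_k\varphi$ orthogonal to it. The map $e$ is $C^1$, so $\partial_ke=0$ a.e. on $\{e=0\}$. This is a relation (2) with $Z_{kk}=1$. There are finitely many pairs $(I,k)$, so the claim follows.

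A nonzero quadratic form is nonzero on one of the covectors $dy_i$ or $dy_i+dy_j$. After a linear change of coordinates, we therefore find a closed cube $Q=I_0\times Q_0\subset U$ and a constant $\Lambda$ such that the closed set
$$E=\{y\in Q:\text{(2) holds for some }Z,b\text{ with }Z_{11}=1,\ |Z|,|b|\le\Lambda\}$$
has positive volume.

**Step 2: A bound valid for every network.** Fix $f$. All constants below are independent of $f$. Let $w=K|y|^2/2-\bar\psi_f$ be as in (T2), and put $\tau=\sum_{j\ge2}w_{jj}$.

By Lemma A.1(2), $\bar\psi_f$ satisfies (2) a.e. on $E\cap\{\rho_f>0\}$. Hence $|Z:D^2w|\le C$ there. Since $D^2w\ge0$, this gives
$$w_{11}\le C(1+\sqrt{w_{11}\tau}+\tau),$$
and so $w_{11}\le C(1+\tau)$. By (1) and Lemma A.1(1), for any $R>0$,
$$\rho_f^{1/p}\le CR^{1/p}(1+\tau)\quad\text{a.e. on }E\cap\{\rho_\mu\circ S_{\bar\psi_f}\le R\}.\tag{3}$$

**Step 3: A thin target.** For small $\varepsilon$, the pigeonhole principle gives an interval $I_\varepsilon\subset I_0$ of length $\varepsilon$ such that $E_\varepsilon=E\cap(I_\varepsilon\times Q_0)$ has volume at least $\varepsilon/C$. Let $\nu$ be uniform on $E_\varepsilon$.

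For $j\ge2$, the integral of $w_{jj}$ along a.e. segment of $Q$ in direction $j$ is at most twice the Lipschitz constant of $w$. Thus $\int_{I_\varepsilon\times Q_0}(1+\tau)\le C\varepsilon$. Using $\min(a,b)\le a^{1/p}b^{1-1/p}$, the bound (3) and Lemma A.1(1), we obtain
$$\int\min(\rho_f,\rho_\nu)\le C(R\varepsilon)^{1/p}+\mu\{\rho_\mu>R\}.$$
Taking $R$ large and then $\varepsilon$ small proves that $\sup_\nu\mathcal E_\varphi(\nu)=1$. Finally, $\mathcal E_\varphi$ is 1-Lipschitz in total variation, and smooth positive densities are dense in $L^1$ among probability densities. ∎

### C.2 Proof of Theorem 4.1

Two prepotentials of $\nu$ give the same inverse map $\nu$-a.e., hence the same gradient $\nu$-a.e. by (T3). Differentiating at density points shows that their jets agree $\nu$-a.e. The criterion therefore does not depend on the choice of $\psi_\star$.

#### Necessity

**Step 1: Convergence of determinants.** Suppose that $\mathrm{TV}(\nu_{f_k},\nu)\to0$, and put $\psi_k=\bar\psi_{f_k}$. After adding constants and passing to a subsequence, $\psi_k$ converges uniformly to a $c$-concave function $\psi$. Unique minimizers are stable under uniform convergence, so $T_{\psi_k}\to T_\psi$ a.e. Hence $\psi$ is a prepotential of $\nu$. By (T2), $\nabla\psi_k\to\nabla\psi$ a.e.

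Lemma A.1(1) gives $\nu(S_{\psi_k}^{-1}B)\le\mu(B)+o(1)$, so Lemma A.2 applies. Along a further subsequence, we have $\nu$-a.e.
$$\rho_{f_k}\to\rho_\nu>0,\qquad\rho_\mu\circ S_{\psi_k}\to\rho_\mu\circ S_\psi>0.$$
Write $H_k=H_{\psi_k}$ and $H=H_\psi$. The density formula and (T3) now give $\det H_k\to\det H>0$, $\nu$-a.e.

**Step 2: An upper bound on traces.** In a chart, let $w_k$ and $w$ be the convex functions associated with $\psi_k$ and $\psi$ by (T2). Then, $\nu$-a.e.,
$$(H_k-H)-(D^2w_k-D^2w)=D^2_{yy}c(S_{\psi_k}(y),y)-D^2_{yy}c(S_\psi(y),y)\longrightarrow0.$$
By the theorems of Lusin and Egorov, the chart is exhausted, up to a $\nu$-null set, by compact sets $F$ with three properties:

- The convergences just established are uniform on $F$.
- On $F$, both $\rho_\nu$ and $H$ are continuous and positive.
- The singular part of the distributional Hessian of $w$ gives $F$ no mass.

Extend $H^{-1}|_F$ to a continuous positive semidefinite field $P$. Contracting $P$ with the distributional Hessians of $w_k$ gives nonnegative measures. They converge locally weakly to the corresponding measure for $w$. Upper semicontinuity on the compact set $F$ yields $\limsup_k\int_FP:D^2w_k\le\int_FP:D^2w$. Therefore $B_k=H^{-1/2}H_kH^{-1/2}$ satisfies
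$$\limsup_k\int_F(\operatorname{tr}B_k-p)\le0.$$

**Step 3: Convergence of jets.** Since $\det B_k\to1$ uniformly on $F$,
$$\limsup_k\int_F(\operatorname{tr}B_k-p-\log\det B_k)\le0.$$
The integrand is the sum of $t-1-\log t$ over the eigenvalues $t$ of $B_k$. It is nonnegative, and bounded away from zero when $B_k$ is bounded away from $I$. Hence $B_k\to I$ in measure on $F$. Along a subsequence, $J\psi_k\to J\psi$ a.e. on $F$. By Lemma A.1(2), $J\psi_k(y)\in V(y)$ for large $k$, and $V(y)$ is closed.

#### Sufficiency

**Step 4: Local pieces.** Write $\psi=\psi_\star$. For $\nu$-a.e. $y$, let $a(y)$ be the least-norm vector with $\sum_ja_j(y)J\varphi_j(y)=J\psi(y)$, and set
$$q_y=\psi(y)+a(y)\cdot(\varphi-\varphi(y)).$$
For $\nu$-a.e. $y$, the density formula holds and $H_\psi(y)>0$. Also, $y$ is the unique minimizer of $c(S_\psi(y),\cdot)-\psi$, because $(S_\psi)_\#\nu=\mu$.

Fix $\eta\in(0,1/4)$. By the theorems of Lusin and Egorov, there is a compact set $F$ of such points, with $\nu(F)>1-\eta$, on which $\rho_\nu$, $J\psi$ and $a$ are continuous and
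$$|q_y(z)-\psi(z)|\le\omega(|z-y|)\,|z-y|^2\qquad(y\in F,\ z\text{ near }y).\tag{4}$$
Here $\omega$ is a single modulus of continuity. We take $F$ to be a finite disjoint union of compact sets, each inside a chart in $U$, and use those coordinates.

By compactness, there are $\gamma,r_0>0$ such that $D^2(c(x,\cdot)-q_y)\ge4\gamma I$ on the coordinate ball $B(y,r_0)$ whenever $y\in F$ and $d(x,S_\psi(y))\le r_0$. Put $A=1+2\sqrt p/\eta$, and decrease $r_0$ so that $\omega(r_0)A^2\le\gamma/2$.

**Step 5: Gluing.** In each chart, take the cubes $Q$ of a grid of small mesh $h$ that meet the corresponding part of $F$. Choose $y_Q\in Q\cap F$ and write $q_Q=q_{y_Q}=L_Q\circ\varphi$, with $L_Q$ affine. Let $Q'$ be the closed concentric cube of side $(1-\eta)h$, and $Q''$ the open one of side $(1-2\eta)h$. By (4), $|q_Q-\psi|\le e_h$ on $Q$, where $0<e_h=o(h^2)$.

Choose cutoff networks $b_Q$ that vanish on $Q'$ and are at least $1$ on the other closed cubes. Choose a network $g$ with $\|\psi_g-\psi\|_\infty\le e_h$. For large $R$, the network
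$$f=\min\Big\{g+2e_h,\ \max\big\{g-2e_h,\ \max_Q(L_Q-Rb_Q)\big\}\Big\}$$
satisfies $\psi_f=q_Q$ on each $Q'$ and $\|\psi_f-\psi\|_\infty\le3e_h$.

**Step 6: Every point of $Q''$ is a unique minimizer.** Let $y\in Q''$ and $x=S_{q_Q}(y)$, so that $d(x,S_\psi(y_Q))=O(h)$. The point $y$ is critical for $c(x,\cdot)-q_Q$. Hence, for $z\in B(y_Q,r_0)$,
$$c(x,z)-q_Q(z)\ge c(x,y)-\psi_f(y)+2\gamma|z-y|^2.$$
If $z\in Q'$, then $\psi_f(z)=q_Q(z)$. If $z\notin Q'$, then $|z-y|\ge\eta h/2$ and $|z-y_Q|\le A|z-y|$. In that case (4) gives, for small $h$,
$$\psi_f(z)-q_Q(z)\le3e_h+\tfrac\gamma2|z-y|^2\le\gamma|z-y|^2.$$
So $y$ is the unique minimizer of $c(x,\cdot)-\psi_f$ in this ball.

Outside the ball, $c(S_\psi(y_Q),\cdot)-\psi$ exceeds its minimum by a positive amount, which is uniform over $y_Q\in F$ by compactness. Replacing $(S_\psi(y_Q),y_Q,\psi)$ by $(x,y,\psi_f)$ changes this gap by $O(h)$. Thus $y$ is the unique global minimizer for small $h$.

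**Step 7: Comparison of densities.** Lemma A.1(3) applies on $G_h=\bigcup_QQ''$. On $F\cap G_h$, the difference $J\psi_f-J\psi$ tends to zero uniformly. Define $R_h=S_{\psi_f}$ on $F\cap G_h$ and $R_h=S_\psi$ on $F\setminus G_h$.

The map $S_{\psi_f}$ is injective on $G_h$, with Jacobian bounded below. Hence $(R_h)_\#(\nu|_F)\le C\,\mathrm{vol}+\mu$. Lemma A.2 and dominated convergence give $\int_{F\cap G_h}(\rho_\nu-\rho_f)_+\to0$.

The grid margins are periodic sets of volume fraction at most $2p\eta$, so $\limsup_{h\to0}\nu(F\setminus G_h)\le2p\eta$. Therefore $\mathcal E_\varphi(\nu)\le(2p+1)\eta$, and $\eta$ is arbitrary. ∎

### C.3 Proof of Theorem 4.3

The negative statement follows from Theorem 3.1 and the Bretagnolle–Huber inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$. For the positive statement, let $\Omega\subset U$ be the open set of free points, and fix $\eta>0$.

**Step 1: A semiconvex potential.** Choose a compact $K\subset\Omega$ such that $\nu_1=\nu|_K/\nu(K)$ satisfies $\mathrm{KL}(\nu_1\|\nu)<\eta$. Let $\psi$ be a prepotential of $\nu_1$, and let $(\nu_t)$ be the Wasserstein geodesic from $\mu$ to $\nu_1$. The entropy $\mathrm{Ent}=\int\rho\log\rho$ satisfies
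$$\mathrm{Ent}(\nu_t)\le(1-t)\mathrm{Ent}(\mu)+t\,\mathrm{Ent}(\nu_1)+Ct(1-t)$$
by von Renesse and Sturm (2005). Since $\log\rho_\nu$ is continuous, we can fix $t<1$ with $\mathrm{KL}(\nu_t\|\nu)<2\eta$. We also require that the closed $(1-t)\operatorname{diam}(\mathcal M)$-neighborhood of $K$ lie in $\Omega$. Define
$$\chi(z)=\max_{y\in K}\Big\{t\psi(y)-\frac t{1-t}c(z,y)\Big\}.$$
The minimum over $z$ of $c(x,z)+\frac t{1-t}c(z,y)$ is $tc(x,y)$. It is attained exactly at time $t$ along minimizing geodesics from $x$ to $y$. Hence $(T_\chi)_\#\mu=\nu_t$, and the contact set $\Gamma$ of $\chi$ is a compact subset of $\Omega$.

By (T2), $\chi$ is Lipschitz and semiconvex, say with Hessian bounded below by $-\Lambda I$. At each point of $\Gamma$, it is touched from above by a function $c(x,\cdot)+\text{const}$. It is therefore differentiable on $\Gamma$, and its jets on $\Gamma$ are uniformly bounded where they exist.

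**Step 2: Pieces that lie below $\chi$.** Fix $\delta\in(0,1)$. Choose a compact $F\subset\Gamma$ with $\nu_t(F)>1-\delta$ on which $J\chi$ exists and is continuous, with uniform Taylor remainders.

For $z\in\Gamma$, let $q_z=L_z\circ\varphi$, with $L_z$ affine of least slope, have the value and gradient of $\chi$ at $z$. Prescribe its Hessian at $z$ to be $\nabla^2\chi(z)-\delta I$ if $z\in F$, and $-(\Lambda+\delta)I$ otherwise. Freeness makes this possible. The coefficients of $L_z$ are continuous on $F$ and bounded independently of $z$ and $\delta$.

There is a radius $r_0>0$, independent of $z$, such that $q_z\le\chi-\frac\delta4d(\cdot,z)^2$ on $B(z,r_0)$. We keep these balls inside a fixed compact subset of $\Omega$. Let $b_z$ be a cutoff network that vanishes on $\overline B(z,r_0/2)$ and is at least $1$ off $B(z,r_0)$. For large $R$,
$$q_z-R\psi_{b_z}\le\chi-\tfrac\delta4\min\{d(\cdot,z),r_0\}^2\quad\text{on }\mathcal M.$$
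Let $P_0$ be a finite net of $\Gamma$ and $P_k$ a finite $1/k$-net of $F$. Set
$$f_k=\max_{z\in P_0\cup P_k}(L_z-Rb_z).$$

**Step 3: No mass collapses.** Given $x$, let $y_k=T_{\psi_{f_k}}(x)$, and let $z_k$ be the first index attaining the maximum at $y_k$. Since $\psi_{f_k}=\chi$ on the nets,
$$\tfrac\delta4\min\{d(y_k,z_k),r_0\}^2+\big[c(x,y_k)-\chi(y_k)-\chi^c(x)\big]\le C\,d(T_\chi(x),P_0\cup P_k).\tag{5}$$
The bracket is nonnegative. Fix $P_0$ so fine that (5) forces $d(y_k,z_k)<r_0/2$ for all $x$ and $k$. Then $y_k$ locally minimizes $c(x,\cdot)-q_{z_k}$, so $x=S_{q_{z_k}}(y_k)$.

Each $S_{q_z}$ is $C^1$ on its ball and sends null sets to null sets. Thus $\nu_{f_k}$ is absolutely continuous, and Lemma A.1 gives
$$\mathrm{KL}(\nu_{f_k}\|\nu)=\int\log\frac{\rho_\mu(x)\,\mathcal Dq_{z_k}(y_k)}{\rho_\nu(y_k)}\,d\mu(x).$$
The integrand is bounded above independently of $k$ and $\delta$.

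**Step 4: Passing to the limit.** Suppose that $T_\chi(x)$ is the unique minimizer for $x$ and lies in $F\setminus P_0$. Such points $x$ have $\mu$-measure greater than $1-\delta$. By (5), both $y_k$ and $z_k$ tend to $T_\chi(x)$, so $z_k\in F$ eventually. It follows that $Jq_{z_k}(y_k)\to J\chi(T_\chi(x))-(0,\delta I)$.

Apply the reverse Fatou lemma as $k\to\infty$, and then along $\delta=2^{-j}\to0$. This gives
$$\inf_f\mathrm{KL}(\nu_f\|\nu)\le\int\log\frac{\rho_\mu(x)\,\mathcal D\chi(T_\chi(x))}{\rho_\nu(T_\chi(x))}\,d\mu(x)=\mathrm{KL}(\nu_t\|\nu)<2\eta,$$
where the equality is Lemma A.1 for $\chi$. ∎

### C.4 Proof of Corollary 4.4

In both cases $\psi_\star$ is smooth (Cordero-Erausquin, 1999; Loeper, 2011).

On the torus, $V(y)$ consists of all jets with diagonal Hessian. The criterion therefore says that $\psi_\star(y)=\sum_i\psi_i(y_i)$. Such a prepotential generates a product measure. Conversely, the sum of the one-dimensional prepotentials of the factors is a prepotential of their product.

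On the sphere, $V(y)$ consists of all jets whose Hessian is a multiple of $I$. The criterion says that $\nabla^2\psi_\star=\lambda I$ for a smooth function $\lambda$. The identity $\operatorname{div}\nabla^2\psi_\star=\nabla\Delta\psi_\star+(p-1)\nabla\psi_\star$ gives $\nabla\lambda=-\nabla\psi_\star$. After adding a constant, $\Delta\psi_\star=-p\psi_\star$, so $\psi_\star$ is the restriction of a linear function. The converse is immediate. ∎

### C.5 Proof of Theorem 4.5

**Step 1: Distance jets span.** Fix $y$, and let $\ell=\exp_y(tv)$ with $|v|=1$ and $t>0$ small. The function $d_\ell=d(\cdot,\ell)$ satisfies
$$\nabla d_\ell(y)=-v,\qquad\nabla^2d_\ell(y)=t^{-1}(I-v\otimes v)+O(t).$$
Suppose that $(b,Z)$ annihilates all these jets. Letting $t\to0$ gives $Z(v,v)=\operatorname{tr}Z$ for every unit vector $v$. Since $p\ge2$, this forces $Z=0$, and then $b=0$. Hence some $N_p$ landmarks near $y$ have independent jets at $y$.

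Smoothness and independence persist under small changes of $y$ and of these landmarks. Compactness now proves part 2. Sufficiently dense landmarks also give an injective map, by Gromov (1983); see Micheli et al. (2026a, Proposition 2.3).

**Step 2: Random landmarks are free.** Let the metric be analytic. The set $\mathcal M_y=\mathcal M\setminus(\mathrm{Cut}(y)\cup\{y\})$ has full volume. It is diffeomorphic to a punctured star-shaped open set, so it is connected for $p\ge2$.

The determinant of $Jd_{\ell_1}(y),\dots,Jd_{\ell_{N_p}}(y)$ is analytic on $\mathcal M_y^{N_p}$, and it is not identically zero by Step 1. Its zero set is therefore null. By Fubini's theorem, almost every landmark tuple is free a.e.

**Step 3: Random landmarks are injective.** The distance $d$ is subanalytic (Tamm, 1981). For $y\ne y'$, the bisector $\{\ell:d(y,\ell)=d(y',\ell)\}$ has empty interior. Indeed, differentiating at an interior point off both cut loci would give $\log_\ell y=\log_\ell y'$. The bisector thus has dimension at most $p-1$.

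Consequently, the subanalytic set of $(y,y',\ell_1,\dots,\ell_n)$ with $y\ne y'$ and $\varphi(y)=\varphi(y')$ has dimension at most $2p+n(p-1)$. This is less than $np$, because $n\ge N_p\ge2p+1$. Its projection to $\mathcal M^n$ is null. Theorems 3.1 and 4.1 complete the proof. ∎

### C.6 Proof of Theorem 5.2

#### Upper bound

**Step 1: Smoothing.** The density formula and $\inf\rho_\nu>0$ imply that $H_{\psi_\star}>0$ everywhere, so Lemma A.3 applies. Let $\varepsilon$ be small. Put $\ell=\varepsilon^{1/(r-2)}$, and let $h\in(\varepsilon^3/2,\varepsilon^3]$ be a power of $1/2$. Convolution in charts, with a kernel having vanishing moments, gives a smooth $u$ with
$$\|u-\psi_\star\|_{C^2}\le C\varepsilon,\qquad\|u\|_{C^3}\le C,\qquad\|u\|_{C^{s+2}}\le C_s\ell^{-s}\quad(s\ge1).$$

A free map is an immersion, so near each point $p$ of the features form a chart. We can thus fix finitely many affine maps $\pi_\alpha:\mathbb R^n\to\mathbb R^p$, indexed by $\alpha=1,2,\dots$, and compact sets $K_\alpha\subset O_\alpha$, with these properties:

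- Near $O_\alpha$, some $N_p$ features are smooth and free.
- The chart $\pi_\alpha\circ\varphi$ identifies $O_\alpha$ with $[0,1]^p$ and $K_\alpha$ with $[\frac14,\frac34]^p$.
- The sets $K_\alpha$ cover $\mathcal M$.

Fix networks $b_\alpha\ge0$ whose pullbacks vanish exactly on $K_\alpha$ and are at least $1$ off $O_\alpha$. To obtain one, add the $\ell^1$ distance from $\pi_\alpha$ to $[\frac14,\frac34]^p$ to a cutoff network.

For $\xi\in[0,1]^p$, let $a_\alpha(\xi)$ be the coefficients of the affine function of those $N_p$ features that matches the value and jet of $u$ at $\xi$. Then $\|a_\alpha\|_{C^s}\le C_s\ell^{-s}$.

**Step 2: Approximating the coefficients.** For each $\beta<2s/p$, functions in the unit ball of $C^s([0,1]^p)$ can be approximated uniformly within $e$ using $O(e^{-1/\beta})$ weights (Yarotsky and Zhevnerchuk, 2020, Theorem 3.3). Hence networks $\hat a_\alpha$ and $g_\alpha$ approximate $a_\alpha$ and the coordinate form of $u$ within $h^3$, using
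$$O\big((\ell^{-s}\varepsilon^{-9})^{1/\beta}\big)$$
weights. For $s$ large and $\beta$ close to $2s/p$, this is the claimed bound. For large $R$, the network $g=\max_\alpha(g_\alpha\circ\pi_\alpha-Rb_\alpha)$ satisfies $\|\psi_g-u\|_\infty\le h^3$.

**Step 3: Turning coefficients into slopes.** Let $\Sigma\subset\mathcal M$ be the union of the faces of the grids of mesh $h$ in all the sets $O_\alpha$. It contains each $\partial K_\alpha$. We build a network $f_\alpha$ in three stages.

1. Extract the first $\log_2(1/h)$ binary digits of each coordinate of $\pi_\alpha$, using steep ramps as thresholds. At points of $O_\alpha$ at distance at least $\varepsilon h$ from $\Sigma$, this returns the corner $\xi$ of the grid cell exactly.
2. Evaluate $\hat a_\alpha(\xi)$ and, after rescaling to $[0,1]$, extract $O(\log(1/h))$ digits of each entry. Only finitely many values occur, so ramps again do this exactly.
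3. Multiply these digits by the features, rescaled to $[0,1]$, and sum with the appropriate weights. The products are exact, since $\epsilon z=\max(0,z+\epsilon-1)$ for $\epsilon\in\{0,1\}$ and $z\in[0,1]$.

This adds $O(\log(1/h))$ weights. On the part of a cell at distance at least $\varepsilon h$ from $\Sigma$, the function $\psi_{f_\alpha}$ equals an affine function $q$ of the features, with coefficients $a_\alpha(\xi)+O(h^3)$. Taylor's theorem gives, on that cell,
$$|\nabla^j(q-u)|\le C_0h^{3-j}\qquad(j=0,1,2).\tag{6}$$
Set
$$f=\min\Big\{g+C_1h^3,\ \max_\alpha\big(f_\alpha+3\alpha C_0h^3-Rb_\alpha\big)\Big\},$$
where $C_1$ is a large constant and $R$ is large depending on $\varepsilon$. Then $\psi_f\le u+Ch^3$ everywhere.

Let $G=\{y:d(y,\Sigma)>2\varepsilon h\}$, whose complement has volume $O(\varepsilon)$. For $y\in G$, each $K_\alpha$ either contains $B(y,\varepsilon h)$ or lies at distance at least $\varepsilon h$ from it. The largest index of the first kind attains the maximum throughout the ball. Thus $\psi_f$ equals a single smooth function $q$ on the ball, and $q$ satisfies (6) with a larger constant.

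**Step 4: The generated density.** Let $y\in G$ and $x=S_q(y)$, so that $d(x,S_{\psi_\star}(y))\le C\varepsilon$. By Lemma A.3 and (6), $c(x,\cdot)-\psi_f$ is strictly convex on $B(y,\varepsilon h)$, with a critical point at $y$. At distance $t\in[\varepsilon h,r_0]$ from $y$, it exceeds its value at $y$ by at least
$$\tfrac\gamma2t^2-Ch^2t-Ch^3>0,$$
because $h\le\varepsilon^3$. Farther away, the excess is at least $\gamma-Ch^3>0$.

Lemma A.1(3) therefore applies on $G$. Since $|J\psi_f-J\psi_\star|\le C\varepsilon$ on $G$ and $\rho_\mu$ is Lipschitz, we get $\rho_f\ge\rho_\nu-C\varepsilon$ a.e. on $G$. Hence $\mathrm{TV}(\nu_f,\nu)\le C\varepsilon$, and rescaling $\varepsilon$ finishes the proof. The constants depend on the target only through $\|\psi_\star\|_{C^{r-1,1}}$ and nondegeneracy bounds that are uniform on a $C^2$ neighborhood of $\psi_\star$.

#### Lower bound

**Step 5: A family of targets.** Divide a coordinate cube $[0,1]^p\subset U$ into $m=\ell^{-p}$ cells of side $\ell$, with corners $y_i$. Fix $\zeta\in C_c^\infty((0,1)^p)$ with $D^2\zeta=-I$ on a ball $B$. For $\omega\in\{0,1\}^m$, put
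$$\psi^\omega(y)=\ell^r\sum_i\omega_i\,\zeta\big((y-y_i)/\ell\big).$$
These functions are bounded in $C^r$ and tend to zero in $C^2$. By Lemma A.3 at $\psi=0$, they are prepotentials of targets with densities $\rho_\mu\mathcal D\psi^\omega$.

At a jet $(v,A)$ near zero, $\mathcal D=\det(I-A)+O(|v|)$. So on $y_i+\ell B$, we have $\mathcal D\psi^\omega=1$ if $\omega_i=0$, and $\mathcal D\psi^\omega\ge1+\theta$ if $\omega_i=1$, where $\theta=c_0\ell^{r-2}$ and $c_0>0$ is fixed.

**Step 6: The network must encode $\omega$.** Suppose that each target is approximated within $c_1\theta$ by a network $f=f_\omega$ with at most $W$ weights. Freeze each unit on the affine piece that it uses at the input $\varphi(y)$, breaking ties by a fixed rule. This gives an affine function $L$, and we let $j_\omega(y)=J(L\circ\varphi)(y)$. Call $y$ *good* for $\omega$ if
$$|j_\omega(y)|\le\Lambda\quad\text{and}\quad|\mathcal D(j_\omega(y))-\mathcal D\psi^\omega(y)|\le\theta/4.$$
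By Lemma A.1, a.e. on $\{\rho_f>0\}$ we have $j_\omega=J\bar\psi_f$ and $\rho_f=\rho_\mu\mathcal D(j_\omega)$. Markov's inequality and (T2) bound the volume of bad points by $C(c_1+1/\Lambda)$. Fix $c_1$ and $\Lambda$ so that their coordinate volume is at most $|B|/20$.

Averaging over $\xi\in B$ and $\omega$ gives one $\xi$ with the following property: for at least half of all $\omega$, at most $m/10$ of the points $y_i+\ell\xi$ are bad. For each $\omega$, record the positions of the $m$ jets $j_\omega(y_i+\ell\xi)$ in a bounded grid of mesh $c_2\theta$ covering $\{|j|\le\Lambda\}$, with one extra symbol for jets outside the grid.

For small fixed $c_2$, the record determines $\omega_i$ at every good point. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ elements. So at least $2^{m/2-1}$ different records occur.

**Step 7: Counting records.** There are at most $(W+n)^{CW}$ architectures. Fix one. For each of the $m$ inputs and each of the at most $C^W$ assignments of pieces to units, all preactivations and jet coordinates are polynomials of degree at most $W$ in the weights.

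Comparing them with the breakpoints and grid levels, the record is determined by the signs of $N\le mC^W(W+1/\theta)$ such polynomials. Warren's bound, in the form that allows zero signs (Warren, 1968; Goldberg and Jerrum, 1995), gives at most $(CN)^W$ sign patterns. Therefore
$$m\le CW\big(W+\log(1/\ell)\big),$$
which implies $W\ge\ell^{-p/2}/C$. Given a small $\varepsilon$, choose $1/\ell$ to be the largest integer with $c_1\theta\ge\varepsilon$. This yields $W\ge C^{-1}\varepsilon^{-p/(2(r-2))}$. ∎
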